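# CRPS-Proportional Sampling Is Rate-Optimal for Targeted Sequential Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted sequential design with Gaussian Process (GP) models usually selects the next point by maximizing a pointwise measure of uncertainty, or by optimizing a Stepwise Uncertainty Reduction (SUR) criterion. We study a third option: drawing the point with probability proportional to its expected threshold-weighted Continuous Ranked Probability Score (CRPS). For exact evaluations of any GP with constant mean and variance, we prove that this rule attains every polynomial rate that any adaptive experiment attains, with no logarithmic loss. The competing experiments may measure arbitrary linear functionals and ask arbitrary yes/no questions about the function. The result covers indicator weights, Gaussian weights and the point mass, which corresponds to excursion set estimation. Under noise, the number of evaluations grows by a factor that cannot be reduced in general. Neither of the usual strategies is rate-optimal in this sense. For each $\alpha>1$, there is a model in which proportional sampling converges at rate $n^{-\alpha}$, SUR is polynomially slower, and pointwise maximization converges at most logarithmically.

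## 1 Introduction

Many experiments aim at a model of an expensive function $f:\mathcal X\to\mathbb R$ that is accurate in a prescribed range of responses. The basic example is the estimation of an excursion set $\Gamma=\{x:f(x)\ge t\}$. The threshold-weighted CRPS (Matheson and Winkler, 1976; Gneiting and Ranjan, 2011) expresses such goals through a weighting measure on the response axis. Friedli et al. (2025) derived pointwise and SUR acquisition criteria from its expected value and applied them to the selection of molecules. They established consistency for the SUR criteria, and named other weights and longer look-ahead as directions for further work. This raises the question of how much any further sophistication can gain over the pointwise score.

The general theory of SUR for excursion sets concerns consistency (Bect et al., 2019; Stange and Ginsbourger, 2023). Finite-sample bounds exist for algorithms based on confidence intervals (Gotovos et al., 2013; Bogunovic et al., 2016; Shekhar and Javidi, 2019). Mason et al. (2022) obtain instance-dependent bounds for identifying a level set on a finite domain from noisy data, optimal up to logarithms in the linear model. For the quadratic risk of Bayesian linear regression, Mussmann (2026) compares the greedy and optimal designs, with a factor that diverges as the noise vanishes. These results do not identify a targeted design that attains the best rate for a given GP prior.

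We show that it suffices to use the pointwise score as a sampling density. The rule has two well-known relatives. For a point mass weight, it is the selection rule of query by committee (Seung et al., 1992), applied here to real-valued responses. Freund et al. (1997) analyzed that rule for binary labels, under a lower bound on the information gained per query. With the score replaced by the kriging variance, it is adaptive sampling, or randomly pivoted Cholesky (Deshpande et al., 2006; Chen et al., 2025; Epperly, 2026; Divan and Gilles, 2026). The latter theory concerns linear approximation, as does the comparison of function values with general linear information (Novak and Woźniakowski, 2011; Krieg and Ullrich, 2026). In targeted design, the subspace worth learning depends on the unknown function, and so does the accuracy needed at each point.

Our main result bounds the Bayes risk of proportional sampling in terms of that of the best experiment, with a constant independent of the kernel and the input space. It follows that look-ahead, derivative observations and arbitrary questions cannot improve the polynomial rate obtained from exact evaluations. We also show that the two deterministic uses of the same score can miss this rate.

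Section 2 introduces the model and the competing experiments. Section 3 states the optimality results, Section 4 gives the counterexample, and Section 5 discusses their scope. The proofs are in the supplementary material that follows.

## 2 Gaussian Process Modeling and Sequential Design

### 2.1 Gaussian process model and weighting measures

Let $(\mathcal X,\mu)$ be a standard Borel probability space. We model $f$ by a GP $\xi$ with constant mean and variance, normalized to $0$ and $1$, and write
$$\xi(x)=\langle v_x,g\rangle .$$
Here $g$ is a sequence of independent standard Gaussian variables, and $x\mapsto v_x$ is a measurable map to the unit sphere of $\ell^2$. Such a representation exists on every finite set, and for every continuous GP on a compact metric space. Continuous stationary kernels and the Tanimoto kernel are thus included. An evaluation at $x$ returns $\xi(x)$ plus independent $\mathcal N(0,\tau^2)$ noise, where $\tau\ge0$.

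For a weighting measure $\gamma$, the threshold-weighted CRPS of a predictive CDF $F$ at the outcome $\xi(x)$ is $\int(F(u)-\mathbf 1\{\xi(x)\le u\})^2\,d\gamma(u)$. Let $\phi$ and $\Phi$ be the standard Gaussian density and CDF, and put $q(z)=\Phi(z)\Phi(-z)$. If the current predictive distribution is $\mathcal N(m(x),\sigma^2(x))$, the expected score and its integral are
$$h(x)=\int q\Big(\frac{u-m(x)}{\sigma(x)}\Big)d\gamma(u),\qquad H=\int h\,d\mu ,$$
with $h(x)=0$ if $\sigma(x)=0$.

We call a nonzero measure $\gamma$ *admissible* if there is a set $I$, which is empty, a half-line or $\mathbb R$, such that:

- on $I$, the measure $\gamma$ has a density between two positive constants;
- $\int_{I^c}(1+|u|)^p\,d\gamma(u)<\infty$ for every $p$.

The two weights of Friedli et al. (2025) are admissible: Lebesgue measure on $[t,\infty)$, denoted $\gamma_1$, and $\gamma_2=\mathcal N(t,\sigma_\gamma^2)$. So is every finite nonzero measure with compact support.

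For $\gamma=\delta_t$, the quantity $H$ is the integrated Bernoulli variance of Bect et al. (2012). The Bayes estimator $\hat\Gamma=\{m\ge t\}$ then has posterior expected error $\mu(\hat\Gamma\triangle\Gamma)$ between $H$ and $2H$. Our results therefore also apply to the misclassified volume.

### 2.2 Targeted sequential design

**Pointwise and SUR criteria.** The pointwise strategy evaluates a maximizer of $h$. The SUR strategy evaluates a point that minimizes the expected value of $H$ after the evaluation.

**General experiments.** An *experiment* is a sequential procedure that may use an independent random seed. At each step it stops or makes a query, as a measurable function of the seed and the earlier answers. A query is either

- a *measurement*, which returns $\langle v,g\rangle$ exactly, for any $v\in\ell^2$, or
- a *question*, which returns whether $g$ belongs to any chosen measurable set.

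Let $R$ be the number of queries, and let $W$ consist of the seed and the answers. The expected integrated score of the best forecast based on $W$ is
$$S(W)=\mathbb E\iint \operatorname{Var}\big(\mathbf 1\{\xi(x)>u\}\mid W\big)\,d\gamma(u)\,d\mu(x).$$
As in classical sequential design (Chernoff, 1959), we charge one unit per query and $N$ units per unit of terminal loss. The optimal Bayes risk is
$$\mathcal R(N)=\inf\big\{\mathbb ER+N\,S(W)\big\},$$
where the infimum is over all experiments. It is a lower bound on the risk of every sequential design, whatever its look-ahead, stopping rule or noise level.

## 3 Threshold-weighted CRPS as a Sampling Density

### 3.1 Proportional selection

*Proportional sampling* draws the next point from the distribution $h(x)\mu(dx)/H$. This requires no integration over $\mathcal X$. One draws candidates from $\mu$ and evaluates each with probability $h(x)/\bar h$, where $\bar h$ is an upper bound on $h$. For $\gamma_2$ and $\delta_t$ one can take $\bar h=1/4$, and for $\gamma_1$ one can take $\bar h=1/\sqrt\pi$.

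We let candidates arrive at Poisson rate $\bar h$ and index posterior quantities by the time $s$. Evaluations then occur at rate $h_s(x)\mu(dx)$. Let $T_N$ be their number up to time $N$.

### 3.2 Comparison with the best experiment

For $0<a<1$, define
$$\mathcal R_a(N)=\sup_{0<M\le N}(N/M)^a\,\mathcal R(M).$$

**Theorem 1.** *Let $\gamma$ be admissible and $0<a<1$. There is a constant $C$, depending only on $\gamma$ and $a$, such that the following holds for every model of Section 2.1 and every $N>0$. If $\tau=0$, then*
$$\mathcal R(N)\le \mathbb ET_N+N\,\mathbb EH_N\le C\,\mathcal R_a(N). \tag{1}$$
*For any $\tau\ge0$ and $\delta>0$, with $\Lambda=1+\tau^2/\delta^2$,*
$$\mathbb ET_N+N\,\mathbb EH_N\le C\big(\Lambda\,\mathcal R_a(N/\Lambda)+N\delta\big). \tag{2}$$

*Proof.* Supplementary material, Part A. ∎

The design does not depend on $a$ or $\delta$. If $\mathcal R(N)\asymp N^{a'}(\log N)^p$ with $a'>0$, then $\mathcal R_a(N)\asymp\mathcal R(N)$ for $a<a'$. In that case (1) says that proportional sampling is Bayes-optimal up to a constant factor. In terms of convergence rates, we obtain the following.

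**Theorem 2.** *Let $\gamma$ be admissible and $\alpha,A_0>0$. Suppose that*
$$\text{for every } r\ge1,\text{ some experiment has } \mathbb ER\le r \text{ and } S(W)\le A_0r^{-\alpha}. \tag{3}$$
*For $0<\varepsilon\le1$ and $N=(1+\tau^2/\varepsilon^2)\,\varepsilon^{-1-1/\alpha}$, proportional sampling satisfies*
$$\mathbb EH_N\le C\varepsilon,\qquad \mathbb ET_N\le C\,(1+\tau^2/\varepsilon^2)\,\varepsilon^{-1/\alpha},$$
*where $C$ depends only on $\gamma$, $\alpha$ and $A_0$. The value of $H$ after exactly $n$ evaluations is $O_{\mathbb P}(n^{-\alpha})$ if $\tau=0$, and $O_{\mathbb P}(n^{-\alpha/(2\alpha+1)})$ if $\tau>0$.*

*Proof.* Supplementary material, Part B. ∎

For example, suppose that someone who knows $\xi$ can describe $\Gamma$ in $r$ bits with expected error $O(r^{-\alpha})$. Then proportional sampling learns $\Gamma$ at the same rate from exact evaluations. Part B also shows that the factor $\tau^2/\varepsilon^2$ cannot be improved under (3) by any design.

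## 4 A test case for the pointwise and SUR criteria

SUR makes the largest expected progress at each step, so it might be expected to do at least as well as a random choice. This is false.

**Theorem 3.** *Let $\tau=0$, $\alpha>1$ and $(1+\alpha)/2<\alpha'<\alpha$. Let $\gamma$ be $\delta_t$, $\gamma_1$, or $\gamma_2$ with $\sigma_\gamma$ small enough in terms of $\alpha$ and $\alpha'$. There is a model on a countable set that satisfies (3) and has the following property. For all large $n$, any tie-breaking rule, and any stopping rule using at most $n$ evaluations on average, the final score satisfies*
$$\mathbb EH\ge n^{-\alpha'}\ \text{ for SUR},\qquad \mathbb EH\ge c\,(\log n)^{-4\alpha-2}\ \text{ for the pointwise strategy},$$
*where $c>0$ does not depend on $n$.*

*Proof.* Supplementary material, Part C. ∎

The model resembles a combinatorial library. Each of its blocks contains a scaffold, a family of derivatives with additive substituent effects, and many unrelated molecules of negligible total weight. A few evaluations determine the whole family. After a low scaffold response, however, each derivative exceeds the threshold with a small probability $p$. The family then contributes about $p$ to the score, whereas one evaluation in it removes only about $p^2$. SUR therefore turns to the unrelated molecules. Proportional sampling visits the family according to its share of the score.

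## 5 Discussion and Conclusions

For exact evaluations, the marginal predictive distributions contain enough information to design at the optimal polynomial rate, provided that the score is sampled. The constants do not depend on the dimension, the fingerprint length or the library size. The closed forms of Friedli et al. (2025) make the rule directly usable for $\gamma_1$ and $\gamma_2$.

The results have several limits. They are averages under a known prior and do not cover re-estimated hyperparameters. We have not tried to make the constants small, so the theorems do not rank the methods at small budgets. When the optimal error decays faster than every polynomial, Theorem 2 gives the same conclusion for proportional sampling with exact evaluations, but does not identify the precise rate. Under noise, the bound is optimal over the class (3), and we do not claim optimality for each model.

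# Supplementary Material

## A Proof of Theorem 1

Constants $c,C>0$ depend only on $\gamma$ and $a$, unless a subscript indicates otherwise. We use the standard fact that sequential selection does not change the kriging formulas (see Bect et al., 2019). In particular, for $\tau=0$, $\sigma_s(x)$ is the distance from $v_x$ to the span of the evaluated vectors.

### A.1 Notation and plan

A *pair* is a point $y=(x,u)$ of $\mathcal X\times\mathbb R$. Put
$$\nu=\mu\otimes\gamma,\qquad \Delta_y=|\xi(x)-u|,\qquad z_s(y)=\frac{u-m_s(x)}{\sigma_s(x)},$$
with $z_s(y)=\infty$ if $\sigma_s(x)=0$.

We realize the design through a Poisson process of points $(s,y,\omega)$, with marks $\omega\in[0,1]$ and intensity $ds\,d\nu\,d\omega$, independent of $g$. A point is *accepted*, and $x$ is evaluated, if $\omega\le q(z_{s-}(y))$. Write $\mathcal F_s$ for the history and $\mathbb E_s$ for conditional expectation given $\mathcal F_s$.

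Let $\psi(z)=\exp(-(1-a/2)z^2/2)$. Standard Gaussian tail bounds give
$$\frac{c\,e^{-z^2/2}}{1+|z|}\le q(z)\le e^{-z^2/2}\le\psi(z). \tag{4}$$
For the design with noise level $\tau$, define
$$\Psi_\tau(N)=\mathbb E\int_0^N\!\!\int\psi(z_s)\,d\nu\,ds .$$
Admissibility implies $\sup_u\gamma([u,u+1])<\infty$, so the inner integral is bounded. The function $s\mapsto\mathbb EH_s$ is nonincreasing by the law of total variance. Hence
$$N\,\mathbb EH_N\le\int_0^N\mathbb EH_s\,ds=\mathbb ET_N\le\Psi_\tau(N)\le CN. \tag{5}$$

Fix $N_0>0$ and set
$$A=\sup_{0<N\le N_0}\frac{\mathcal R(N)}{N^a},\qquad B=\sup_{0<N\le N_0}\frac{\Psi_0(N)}{N^a}.$$
Both are finite, and the main task is to prove $B\le CA$. Section A.2 controls pairs with bounded $|z_s|$ by comparison with an arbitrary experiment. Sections A.3 to A.5 compare the design with shorter runs of itself, and show that the other pairs account for at most half of $B$.

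### A.2 Thresholds close to the predictive mean

**Lemma 1.** *Every experiment satisfies $\mathbb E\|\mathbb E[g\mid W]\|^2\le12\,\mathbb ER$.*

*Proof.* Fix the seed and assume $\mathbb ER<\infty$. If the experiment stops at once, both sides vanish. Otherwise $R\ge1$. Let $w^*\in\{0,1\}^R$ record the answers to the questions, with a zero in the position of each measurement.

For a fixed word $w$ of length $l$, run the experiment for at most $l$ queries, answering its questions according to $w$. This is a sequential design consisting of measurements only. Let $\mathcal L_w$ be its data and $\Pi_w$ the projection onto the span of its measured vectors. Given $\mathcal L_w$, the law of $g$ is $\mathcal N(\Pi_wg,\mathrm{Id}-\Pi_w)$. By Gram–Schmidt, $\|\Pi_wg\|^2$ is a sum of at most $l$ squares of conditionally standard Gaussian variables. Thus $\mathbb Ee^{\|\Pi_wg\|^2/4}\le2^{l/2}$.

On $\{w^*=w\}$, the law of $g$ given $W$ is this Gaussian law conditioned on an event of probability $\pi_w=\mathbb P(w^*=w\mid\mathcal L_w)$. Conditioning a standard Gaussian variable on an event of probability $\pi$ moves its mean by at most $\sqrt{2\log(1/\pi)}$, by Jensen's inequality for its exponential moments. The resulting shift of $g$ is orthogonal to the range of $\Pi_w$, so
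$$\|\mathbb E[g\mid W]\|^2\le\|\Pi_{w^*}g\|^2+2\log(1/\pi_{w^*}).$$
Summing over words gives
$$\mathbb E\big[8^{-R}e^{\|\Pi_{w^*}g\|^2/4}\big]\le\sum_{l\ge1}2^{-3l/2}\le1,\qquad \mathbb E\big[4^{-R}/\pi_{w^*}\big]\le\sum_{l\ge1}2^{-l}=1 .$$
Jensen's inequality now bounds the required expectation by $(4\log8+2\log4)\,\mathbb ER\le12\,\mathbb ER$. ∎

**Lemma 2.** *Let $\tau=0$, $K\ge1$ and $D_K(s)=\nu\{y:z_s(y)^2<2K\}$. For $N\le N_0$,*
$$\int_0^N\mathbb ED_K(s)\,ds\le C_K\big(A+\sqrt{AB}\big)N^a .$$

*Proof.* Run any experiment on the same $g$, with an independent seed. Put $\chi_y=\mathbf 1\{\xi(x)>u\}$ and $P_y=\mathbb E[\chi_y\mid W]$.

Condition on $\mathcal F_s$, and let $\Pi$ project onto the span of the evaluated vectors. On an enlarged space, $g=\Pi g+(\mathrm{Id}-\Pi)g'$, where $g'$ is standard Gaussian and independent of $\mathcal F_s$. The experiment is then an experiment on $g'$. Put
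$$\hat g=\mathbb E[g'\mid\mathcal F_s,W],\qquad \Sigma=\mathbb E_s[\hat g\otimes\hat g].$$
Since $0\preceq\Sigma\preceq\mathrm{Id}$, Lemma 1 gives $\|\Sigma\|_{\rm HS}^2\le\operatorname{tr}\Sigma\le12\,\mathbb E_sR$.

For $\sigma_s(x)>0$, let $e_x=(\mathrm{Id}-\Pi)v_x/\sigma_s(x)$ and $\zeta_x=\langle e_x,g'\rangle$. Then $\chi_y=\mathbf 1\{\zeta_x>z_s(y)\}$, and
$$\phi(z_s(y))=\mathbb E_s[\zeta_x\chi_y]=\mathbb E_s[\zeta_x(\chi_y-P_y)]+\mathbb E_s[\langle e_x,\hat g\rangle P_y].$$
It follows that
$$\phi(z_s(y))^2\le2\,\mathbb E_s(\chi_y-P_y)^2+2\langle e_x,\Sigma e_x\rangle.$$
Let $\Theta_s=\int_{\{z_s^2<2K\}}e_x\otimes e_x\,d\nu$. Integrate the last inequality over $\{z_s^2<2K\}$, use $\operatorname{tr}(\Sigma\Theta_s)\le\|\Sigma\|_{\rm HS}\|\Theta_s\|_{\rm HS}$, and take expectations. This gives
$$\mathbb ED_K(s)\le C_K\Big(S(W)+\sqrt{\mathbb ER\cdot\mathbb E\|\Theta_s\|_{\rm HS}^2}\Big). \tag{6}$$

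An evaluation at $x'$ reduces the posterior variance of $\chi_y$, in expectation, by at least
$$\operatorname{Cov}_s(\chi_y,\zeta_{x'})^2=\phi(z_s(y))^2\langle e_x,e_{x'}\rangle^2.$$
Pairs $y'$ are accepted at rate $q(z_s(y'))\,\nu(dy')$. Hence, for almost every $s$,
$$-\frac{d}{ds}\mathbb EH_s\ge\mathbb E\iint q(z_s(y'))\,\phi(z_s(y))^2\langle e_x,e_{x'}\rangle^2\,d\nu(y)\,d\nu(y')\ge c_K\,\mathbb E\|\Theta_s\|_{\rm HS}^2 .$$
By (5),
$$\int_{N/2}^N\mathbb E\|\Theta_s\|_{\rm HS}^2\,ds\le C_K\,\mathbb EH_{N/2}\le C_KBN^{a-1}.$$
Integrate (6) over $[N/2,N]$, apply Cauchy–Schwarz, and let $\mathbb ER+NS(W)$ tend to $\mathcal R(N)\le AN^a$. This proves the stated bound for the integral over $[N/2,N]$. Summing over dyadic intervals completes the proof. ∎

### A.3 Separated sequences

Let $\eta>0$ and $\kappa\ge0$. Fixed vectors $b_1,\dots,b_n\in\ell^2$ are *$(\eta,\kappa)$-separated* if each $\langle b_l,g\rangle$ has conditional variance at least $4\eta^2$ given observations of its predecessors with independent $\mathcal N(0,\kappa^2)$ noise. This is a property of their Gram matrix, and it passes to subsequences. For $\kappa=0$, it says that each vector is at distance at least $2\eta$ from the span of its predecessors.

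The notion is related to the eluder dimension of Russo and Van Roy (2013). The next lemma is a variant of the determinant argument of DeVore et al. (2013).

**Lemma 3.** *Let $b_1,\dots,b_n$ be $(\eta,\kappa)$-separated, and let $V_0,V_1,\dots$ be subspaces with $\operatorname{dist}(b_l,V_i)\le2^i\eta$ for all $l$ and $i$. Then*
$$n\le5\,(1+\kappa^2/\eta^2)\sum_{i\ge0}(i+1)\dim V_i .$$

*Proof.* Rescale so that $\eta=1$, and assume that the sum is finite. Work in the finite-dimensional space $U_{-1}$ spanned by all the vectors and subspaces. For $i\ge0$, let $U_i=\sum_{k\ge i}V_k$. For $i\ge-1$, let $P_i$ project onto $U_i\ominus U_{i+1}$. Then $\|P_ib_l\|\le2^{i+1}$, and $\operatorname{rank}P_i\le\dim V_i$ for $i\ge0$.

The operator $Q=\sum_{i\ge-1}8^{i+1}P_i$ satisfies $Q\succeq\mathrm{Id}$ and $\langle b_l,Q^{-1}b_l\rangle\le2$. Let $X$ have columns $b_l$. Then
$$(\kappa^2+4)^n\le\det(\kappa^2\mathrm{Id}+X^\top X)\le\det Q\cdot\det(\kappa^2\mathrm{Id}+X^\top Q^{-1}X)\le(\kappa^2+2)^n\det Q .$$
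The first step factors the determinant into conditional variances, and the last is Hadamard's inequality. The middle step follows from $\det(\mathrm{Id}+XX^\top/\kappa^2)\le\det(Q+XX^\top/\kappa^2)$ if $\kappa>0$, and by continuity if $\kappa=0$. To conclude, take logarithms and use
$$\log\frac{\kappa^2+4}{\kappa^2+2}\ge\frac2{\kappa^2+4},\qquad \log\det Q\le\log8\sum_i(i+1)\dim V_i .\qquad∎$$

From now on, write $g=\beta_1$, where $\beta=(\beta_r)_{0\le r\le1}$ is a sequence of independent standard Brownian motions, independent of the Poisson points and the noise.

Consider a random finite sequence of pairs $y_1,\dots,y_n$ with $\Delta_{y_l}>0$. We call it $(\eta,\kappa)$-separated if its realized vectors $v_{x_l}/\Delta_{y_l}$ are. We say that it has *intensity at most $L$* if its conditional mean counting measure given $\beta$ is at most $L\nu$.

For a set $Y$ of pairs determined by $\beta$, and $M>0$, define
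$$\mathcal K_Y(M,\eta)=\inf_V\ \mathbb E\Big[\dim V+M\,\nu\{y\in Y:\operatorname{dist}(v_x,V)>\eta\Delta_y\}\Big].$$
The infimum is over random subspaces built from $\beta$ and independent randomness.

An $(\eta,\kappa)$-separated sequence in $Y$ with intensity at most $L$ satisfies
$$\mathbb En\le5\Big(1+\frac{\kappa^2}{\eta^2}+\frac LM\Big)\sum_{i\ge0}(i+1)\,\mathcal K_Y(M,2^i\eta). \tag{7}$$
To see this, choose nearly optimal subspaces $V_i$ for the resolutions $2^i\eta$, conditionally independent of the sequence given $\beta$. Let $Y_i$ be the corresponding exceptional sets in the definition of $\mathcal K_Y$. The expected number of terms in $Y_i$ is at most $L\,\mathbb E\nu(Y_i)$. Remove these terms for every $i$, and apply Lemma 3 to the rest.

**Lemma 4.** *Let $M\le N_0$. For every $Y$ and every $\eta\ge1$,*
$$\mathcal K_Y(M,\eta)\le CB\,(M/\eta)^a. \tag{8}$$
*Consequently, a $(1,\kappa)$-separated sequence with intensity at most $L$ has expected length at most $CBM^a(1+\kappa^2+L/M)$.*

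*Proof.* Run the noise-free design up to an independent uniform time $s\in[0,M/\eta]$, and let $V$ be the span of the evaluated vectors. By (5), $\mathbb E\dim V\le\Psi_0(M/\eta)$. Also $\operatorname{dist}(v_x,V)=\sigma_s(x)$, and
$$\mathbb P\big(\eta\Delta_y<\sigma_s(x)\mid\mathcal F_s\big)\le\frac2\eta\,\phi\big((|z_s(y)|-1)_+\big)\le\frac C\eta\,\psi(z_s(y)).$$
Integrating over $y$ and averaging over $s$ bounds the second term of $\mathcal K_Y$ by $C\Psi_0(M/\eta)$. This proves (8), and (7) gives the last assertion. ∎

### A.4 Passing to finer resolution

We need a version of Lemma 4 for $\eta<1$ that loses only a power of $1/\eta$. We obtain it by revealing $g$ from coarse to fine scales, as in stochastic localization (Eldan, 2013). As in the proof of Doob's maximal inequality, choices made before the finer scales are revealed can be counted over all scales at once. This is what avoids a logarithmic factor.

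For $k\ge1$, put $\xi_k(x)=\langle v_x,\beta_{1-4^{-k}}\rangle$. Call $y$ *$k$-active* if $|\xi_k(x)-u|\le2^{-k}$.

Let $J=\{u:\operatorname{dist}(u,I^c)\le1\}$, which is empty if $I=\mathbb R$. The restriction of $\gamma$ to $J$ has finite moments of all orders. A pair with $u\in J$ and $\Delta_y>0$ is *visible* if one of the following holds:

1. $\Delta_y<1/(1+|u|)$, and $y$ is $k$-active for the integer $k\ge1$ with $2^{-k}\le\Delta_y<2^{1-k}$;
2. $\Delta_y\ge1/(1+|u|)$.

For $u\in J$ and $\Delta_y>0$, we have
$$\mathbb P(y\text{ is visible}\mid g)\ge c. \tag{9}$$
Only the first case needs checking. Given $g$, the variable $\xi_k(x)$ is Gaussian with mean $(1-4^{-k})\xi(x)$ and variance $4^{-k}(1-4^{-k})$. Its mean is within $\Delta_y+4^{-k}|u|\le3\cdot2^{-k}$ of $u$, which proves (9).

**Lemma 5.** *Let $M\le N_0$ and $\eta\le1$. An $(\eta,\kappa)$-separated sequence of visible pairs with intensity at most $L$ has expected length at most*
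$$\frac{CBM^a}{\eta}\Big(1+\frac{\kappa^2}{\eta^2}+\frac LM\Big).$$

*Proof.* We may assume $\gamma(J)>0$. Let $Y$ be the set of visible pairs. It suffices to prove
$$\mathcal K_Y(M,\eta)\le CBM^a/\eta\qquad\text{for all }\eta\le1. \tag{10}$$
Indeed, (8) and (10) give $\mathcal K_Y(M,2^i\eta)\le CBM^a2^{-ia}/\eta$ for all $i\ge0$, and (7) applies.

We build a subspace by *scans*. To scan a set $Y'$ at tolerance $\theta$, let pairs of $Y'$ arrive for a duration $M$ as a fresh Poisson process with intensity $\nu$. Whenever an arriving pair has $\operatorname{dist}(v_x,V)>\theta$, *pick* it and add $v_x$ to the current subspace $V$. The rate of picks can only decrease. Hence, at the end of the scan,
$$M\,\mathbb E\nu\{y\in Y':\operatorname{dist}(v_x,V)>\theta\}\le\mathbb E[\text{number of picks}]. \tag{11}$$

*Pairs of the first kind.* Start from $V=\{0\}$. For $k=1,2,\dots$ in turn, scan the $k$-active pairs with $u\in J$ at tolerance $\eta2^{-k}$, keeping $V$ from one scan to the next. *Retain* a pick of scan $k$ if
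$$\eta2^{-k-2}<\Delta_y\le\eta2^{-k-1}. \tag{12}$$
The picks of scan $k$ depend on $\beta$ only through its path up to time $1-4^{-k}$. Given that path and the picks, $\xi(x)-\xi_k(x)$ has law $\mathcal N(0,4^{-k})$. Each pick is therefore retained with conditional probability at least $c\eta$.

The retained picks, in their order of selection, are $(1,0)$-separated. Given $\beta$, the sets (12) are disjoint for different $k$, so the whole retained sequence has intensity at most $M$. Apply Lemma 4 to finitely many scans, and let their number tend to infinity. The expected total number of picks is then at most $CBM^a/\eta$.

*Pairs of the second kind.* For $i\ge1$, let $J_i=\{u\in J:i-1\le|u|<i\}$ and $p_i=\gamma(J_i)/\gamma(J)$. For each $i$ with $p_i>0$, start again from $\{0\}$ and scan $\mathcal X\times J_i$ at tolerance $\eta/(i+1)$.

To count the picks, fix a bounded interval of positive $\gamma$-measure. Replace the threshold of each pick by an independent draw from $\gamma$ conditioned on this interval. The new pairs are independent of $\beta$, so each satisfies $0<\Delta_y\le\eta/(2i+2)$ with probability at least $c\eta/i$. Those that do form a $(1,0)$-separated sequence with intensity at most $CMp_i$. Lemma 4, with $Mp_i$ in place of $M$, bounds the expected number of picks by $CB(Mp_i)^a\,i/\eta$. Since $p_i$ decays faster than every power of $i$, the sum over $i$ is at most $CBM^a/\eta$.

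*Conclusion.* Let $V$ be spanned by all picks of both kinds. A visible pair with $\operatorname{dist}(v_x,V)>\eta\Delta_y$ belongs to one of the scanned sets and exceeds the tolerance of that scan. By (11), $\mathcal K_Y(M,\eta)$ is at most twice the expected total number of picks. This proves (10). ∎

### A.5 Counting the evaluations

Run the design with noise level $\tau$ up to time $N$. For an accepted point, $z$, $m$ and $\sigma$ refer to the posterior just before its evaluation. Let $n_0$ count the accepted points with $|z|\le1$. For $j\ge1$, let $n_j$ count those with $u\in J$ and $j-1\le z^2/2<j$.

**Lemma 6.** *Let $\delta>0$, $\Lambda=1+\tau^2/\delta^2$ and $N/\Lambda\le N_0$. For all $j\ge0$,*
$$\mathbb En_j\le C(j+1)^{3/2}e^{-aj}\,B\Lambda(N/\Lambda)^a+Ce^{-j}N\delta .$$

*Proof.* Let $j\ge1$. Given the past and an arriving point counted by $n_j$, we have $|\xi(x)-m(x)|\le\sigma(x)$ with probability at least $1/2$. On this event, almost surely,
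$$0<\Delta_y\le3\sqrt j\,\sigma(x). \tag{13}$$
Keep the points that satisfy (13) and are visible. Given $g$, the run is independent of the path $\beta$. By (9), the expected number kept is therefore at least $c\,\mathbb En_j$.

By (4), the kept points have marks $\omega\le e^{1-j}$. They thus have intensity at most $L=Ne^{1-j}$. Moreover,
$$\mathbb E\nu\{\Delta_y\le\delta\}=\int_{-\delta}^{\delta}\int\phi(u+r)\,d\gamma(u)\,dr\le C\delta ,$$
so on average at most $CL\delta$ of them have $\Delta_y\le\delta$.

For each of the others, the evaluation amounts to an observation of $\langle v_x/\Delta_y,g\rangle$ with noise standard deviation at most $\kappa=\tau/\delta$. Kriging variances depend only on the realized design, and they increase when observations are removed or made noisier. By (13), these points are $(\eta,\kappa)$-separated with $\eta=1/(6\sqrt j)$. Lemma 5 with $M=Ne^{-j}/\Lambda$ gives the claim.

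For $j=0$, keep the points with $0<\Delta_y\le\sigma(x)/2$, an event of conditional probability at least $c$. They have intensity at most $N$, and those with $\Delta_y>\delta$ are $(1,\tau/\delta)$-separated. Apply Lemma 4 with $M=N/\Lambda$. ∎

### A.6 Completion of the proof

For any $m\in\mathbb R$ and $0<\sigma\le1$, with $z=(u-m)/\sigma$,
$$\int\psi(z)\,d\gamma(u)\le C\gamma\{|z|\le1\}+C\int_J\psi(z)\,d\gamma(u). \tag{14}$$
Since $I^c\subset J$, only the integral over $I$ needs a bound. If $m\in I$, it is at most $C\sigma\le C\gamma\{|z|\le1\}$. If $m\notin I$, cut the half-line $I$ into unit intervals, the first of which lies in $J$. Moving $u$ a distance $l$ farther from $m$ multiplies $\psi(z)$ by at most $\psi(l)$. Summing over $l$ proves (14).

By (4), $\psi(z)\le C\sqrt j\,e^{aj/2}q(z)$ when $j-1\le z^2/2<j$. Since pairs are accepted at rate $q(z_s)\,d\nu$, inequality (14) gives
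$$\Psi_\tau(N)\le C\,\mathbb En_0+C\sum_{j\ge1}\sqrt j\,e^{aj/2}\,\mathbb En_j. \tag{15}$$
For $\tau=0$ and every integer $K\ge1$, it also gives
$$\Psi_0(N)\le C\int_0^N\mathbb ED_K(s)\,ds+C\sum_{j>K}\sqrt j\,e^{aj/2}\,\mathbb En_j, \tag{16}$$
with $C$ independent of $K$.

Take $\tau=0$ and $N\le N_0$. Insert Lemma 2 and Lemma 6, with $\delta\downarrow0$, into (16). Divide by $N^a$ and take the supremum to obtain
$$B\le C_K\big(A+\sqrt{AB}\big)+CB\sum_{j>K}j^2e^{-aj/2}.$$
Choose $K$, depending only on $\gamma$ and $a$, so that the last term is at most $B/2$. Since $B$ is finite, it follows that $B\le CA$. Equivalently,
$$BN_0^a\le C\,\mathcal R_a(N_0). \tag{17}$$

With $N_0=N$, inequalities (5) and (17) prove the upper bound in (1). The lower bound holds because the design is an experiment.

For general $\tau$, take $N_0=N/\Lambda$. Lemma 6 and (15) give $\Psi_\tau(N)\le C\Lambda BN_0^a+CN\delta$. Together with (5) and (17), this proves (2). ∎

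## B Proof of Theorem 2

Put $a=1/(1+\alpha)$. For $M\ge1$, use (3) with $r=M^a$. For $M<1$, use the experiment that makes no query. This gives $\mathcal R(M)\le CM^a$, and hence $\mathcal R_a(M)\le CM^a$, for all $M>0$.

Apply (2) with $\delta=\varepsilon$. For the stated $N$,
$$\Lambda(N/\Lambda)^a=\Lambda\varepsilon^{-1/\alpha}=N\varepsilon,$$
which proves both bounds in expectation.

Let $H_{(n)}$ be the value of $H$ after $n$ evaluations, set to zero if $H$ has vanished earlier. On $\{T_N\le n\}$, the law of total variance gives $\mathbb E[H_{(n)}\mid\mathcal F_N]\le H_N$. If $n\ge\lambda\Lambda\varepsilon^{-1/\alpha}$, Markov's inequality therefore yields
$$\mathbb P(H_{(n)}>\lambda\varepsilon)\le\frac{\mathbb ET_N}{n}+\frac{\mathbb EH_N}{\lambda\varepsilon}\le\frac C\lambda .$$
Choosing the smallest permitted $\varepsilon$ gives the rates in probability. ∎

**Sharpness of the noise factor.** Let $\gamma$ be Lebesgue measure, so that $h=\sigma/\sqrt\pi$. Let $\mu$ be uniform on $L=\lceil\varepsilon^{-1/\alpha}\rceil$ points, with $\xi(i)=\sqrt{1-\varepsilon^2}\,g_0+\varepsilon g_i$. One measurement achieves score $\varepsilon/\sqrt\pi$, and $L$ measurements achieve zero. Thus (3) holds with $A_0$ independent of $\varepsilon$.

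Even if $g_0$ is known, $\sigma(i)\ge\varepsilon/\sqrt2$ unless $i$ is evaluated more than $\tau^2/\varepsilon^2$ times. Any design with $\mathbb EH\le\varepsilon/10$ therefore needs at least $L\tau^2/(2\varepsilon^2)$ evaluations on average.

## C Proof of Theorem 3

Let $b\in(0,1/4)$ be small in terms of $\alpha$ and $\alpha'$. If $\gamma=\gamma_2$, assume $\sigma_\gamma\le b^2/2$. Constants in this part may depend on $b$, $\alpha$ and $\gamma$. Write $h_0=\int q\,d\gamma$ for the prior score, and call the expected one-step reduction of $H$ the *gain*.

### C.1 One block

For large $n$, put $L=\lceil n^{1+b}\rceil$ and $d=\lceil\log^2L\rceil$. The block consists of:

- derivatives $x\in\{-1,1\}^d$, sharing the mass $d^{-\alpha}$ equally, with
$$\xi(x)=\sqrt{1-b^2}\,g_0+\frac b{\sqrt d}\sum_{i=1}^dx_ig_i ;$$
- $L$ isolated points, each of mass $L^{-1-\alpha}$, whose standard Gaussian responses are independent of everything else;
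- a scaffold $x_0$ with $\xi(x_0)=g_0$, which carries the remaining mass $1-o(1)$.

Measuring $g_0$ leaves an expected score of at most $2h_0d^{-\alpha}$. Measuring $g_0,\dots,g_d$ leaves $h_0L^{-\alpha}$, and $d+1+L$ measurements leave zero. Thus (3) holds with $A_0=2^{1+\alpha}h_0$. It also holds for $0<r<1$, by making no query.

A stopping time $T$ with $\mathbb ET\le n$ satisfies
$$\mathbb P(T>L)\le n^{-b}. \tag{18}$$

### C.2 The SUR criterion

The initial gain at $x_0$ is at least $h_0-o(1)$. At a derivative it is at most $h_0-c$, because that evaluation leaves $\xi(x_0)$ with standard deviation $b$. At an isolated point it is $o(1)$. Hence SUR evaluates $x_0$ first.

Define $\lambda$ by $e^{-(1-3b)\lambda}=L^{-1-\alpha}$, and consider the event
$$E=\big\{t-b\sqrt\lambda-1\le\sqrt{1-b^2}\,g_0\le t-b\sqrt\lambda\big\}.$$
Its probability is
$$\mathbb P(E)=\exp\Big(-(1+o(1))\frac{b^2\lambda}{2(1-b^2)}\Big)=n^{-O(b^2)},$$
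where the implied constant depends only on $\alpha$. For small $b$ and large $n$, this is at least $2n^{-b}$.

Suppose that $E$ holds, that $x_0$ has been evaluated, and that no derivative has. Each derivative then has score at least
$$\gamma([t,t+1])\,q(\sqrt\lambda+2/b)=e^{-(1+o(1))\lambda/2}. \tag{19}$$

We next bound the gain at a derivative $x'$. Its posterior correlation with a derivative $x$ is $\rho=\langle x,x'\rangle/d$. By Hoeffding's inequality, the derivatives with $|\rho|>b$ contribute at most $Ce^{-db^2/2}$.

For $|\rho|\le b$ and a threshold with $z\ge0$, the expected reduction of the Bernoulli variance is at most the second moment of the updated excursion probability. This moment equals $\mathbb P(\zeta_1>z,\zeta_2>z)$ for a standard Gaussian pair with correlation $\rho^2$, and
$$\mathbb P(\zeta_1>z,\zeta_2>z)\le\mathbb P(\zeta_1+\zeta_2>2z)\le e^{-z^2/(1+b^2)} .$$
Thresholds $u\ge t-b^2\sqrt\lambda$ have $z\ge(1-b)\sqrt\lambda$. Since $(1-b)^2/(1+b^2)\ge1-2b$, they contribute at most $Ce^{-(1-2b)\lambda}$. The other thresholds have zero weight under $\delta_t$ and $\gamma_1$, and weight at most $e^{-2\lambda}$ under $\gamma_2$.

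The gain at every derivative is therefore $o(L^{-1-\alpha})$, whereas an unevaluated isolated point has gain $h_0L^{-1-\alpha}$. On $E$, none of the first $L$ evaluations is a derivative. By (18) and (19), the final score satisfies
$$\mathbb EH\ge\tfrac12\,\mathbb P(E)\,d^{-\alpha}e^{-(1+o(1))\lambda/2}=n^{-\alpha_b+o(1)},\qquad \alpha_b=\frac{(1+\alpha)(1+b)}{2(1-3b)(1-b^2)} .$$
We choose $b$ small enough that $\alpha_b<\alpha'$.

### C.3 The pointwise criterion

Call the scaffold and its derivatives the *family*. Any two members have prior correlation at least $1/2$. For each of the three weights, there is $z_0>0$ such that $\mathcal N(m,\sigma^2)$ has expected score below $h_0$ whenever $m\le-z_0/2$ and $\sigma\le1$.

The first response observed in the family is standard Gaussian given the past. With probability at least $c$, either no member is ever evaluated, or this response lies in $[-z_0-1,-z_0]$.

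After such a response, every member has posterior mean in $[-z_0-1,-z_0/2]$. The strategy thus exhausts the isolated points before returning to the family. At least half of the derivatives have correlation at most $\sqrt{1-b^2}$ with the evaluated member. They have $\sigma\ge b$, and hence score at least $c$. Before that response, all derivatives have score $h_0$.

So, with probability at least $c$, we have $H\ge cd^{-\alpha}$ throughout the first $L$ evaluations. By (18), the final score satisfies $\mathbb EH\ge c(\log n)^{-2\alpha}$.

### C.4 A single model

Take independent blocks with parameters $2^i$, for all large $i$, and give block $i$ a weight proportional to $i^{-2\alpha-2}$. Allocating the budget $r/(2i^2)$ to block $i$ verifies (3) for their union, since $\sum_i i^{-2\alpha-2}\,i^{2\alpha}<\infty$.

Scores and gains in a block depend only on the data from that block, and its weight multiplies all its gains by the same factor. Each strategy therefore follows its own rule within each block, and the arguments of C.2 and C.3 apply there. For a given large $n$, use the block with $n\le2^i<2n$. Its weight is of order $(\log n)^{-2\alpha-2}$, which gives both bounds. ∎

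## References

Bect, J., Bachoc, F., and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25.

Bect, J., Ginsbourger, D., Li, L., Picheny, V., and Vazquez, E. (2012). Sequential design of computer experiments for the estimation of a probability of failure. *Statistics and Computing*, 22.

Bogunovic, I., Scarlett, J., Krause, A., and Cevher, V. (2016). Truncated variance reduction: A unified approach to Bayesian optimization and level-set estimation. *NeurIPS*.

Chen, Y., Epperly, E. N., Tropp, J. A., and Webber, R. J. (2025). Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 78.

Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics*, 30.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2.

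DeVore, R., Petrova, G., and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37.

Divan, R. and Gilles, M. A. (2026). Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23.

Epperly, E. N. W. (2026). A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633.

Freund, Y., Seung, H. S., Shamir, E., and Tishby, N. (1997). Selective sampling using the query by committee algorithm. *Machine Learning*, 28.

Friedli, L., Gautier, A., Broccard, A., and Ginsbourger, D. (2025). CRPS-based targeted sequential design with application in chemical space. arXiv:2503.11250.

Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *Journal of Business & Economic Statistics*, 29.

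Gotovos, A., Casati, N., Hitz, G., and Krause, A. (2013). Active learning for level set estimation. *IJCAI*.

Krieg, D. and Ullrich, M. (2026). Approximation of functions: Optimal sampling and complexity. arXiv:2602.02066.

Mason, B., Camilleri, R., Mukherjee, S., Jamieson, K., Nowak, R., and Jain, L. (2022). Nearly optimal algorithms for level set estimation. *AISTATS*.

Matheson, J. E. and Winkler, R. L. (1976). Scoring rules for continuous probability distributions. *Management Science*, 22.

Mussmann, S. (2026). The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.

Novak, E. and Woźniakowski, H. (2011). On the power of function values for the approximation problem in various settings. *Surveys in Approximation Theory*, 6.

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

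Seung, H. S., Opper, M., and Sompolinsky, H. (1992). Query by committee. *COLT*.

Shekhar, S. and Javidi, T. (2019). Multiscale Gaussian process level set estimation. *AISTATS*.

Stange, P. and Ginsbourger, D. (2023). Consistency of some sequential experimental design strategies for excursion set estimation based on vector-valued Gaussian processes. arXiv:2310.07315.
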